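# Pricing and Inventory Control under Stock-Out Substitution: A Concave Formulation for Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer prices and stocks any number of substitutable products. Prices are unrestricted but stay fixed within a period. A random volume of infinitesimal customers chooses by a multinomial logit model with a common price sensitivity. A customer who finds her choice sold out chooses again with a given positive probability and is otherwise lost. Profit in this model is not concave in inventories and prices, nor in inventories and market shares. We prove that one-period profit is strictly concave in inventories and *expected sales*. The result needs one condition on the density of the market size, which all gamma, Weibull, lognormal and zero-truncated normal densities satisfy. The one-period problem is therefore a convex program with a unique solution. At that solution, replenished products sell out in decreasing order of overage cost, and a stock-out never diverts a customer to a product with a higher margin. Over several periods, the resulting base-stock policy is optimal if its target levels are nondecreasing and the initial stock does not exceed them. Otherwise we bound its loss.

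**Keywords:** Inventory; Pricing; Stock-Out Substitution; Lost Sales; Multinomial Logit; Hidden Concavity.

## 1 Introduction

Customers switch between products because of prices and because of empty shelves. The first kind of substitution is well understood under the multinomial logit (MNL) model. Song and Xue (2007) showed that logit revenue is concave in the vector of market shares, and used this to characterize optimal pricing and replenishment when customers wait for their first choice. They listed lost sales and stock-out substitution among their open directions.

The second kind of substitution breaks their argument. The demand for a product now depends on which other products have run out, and when. With $J$ products there are $J!$ possible stock-out sequences. Even at fixed prices, profit can be strictly convex in the stock of one product.

We show that optimizing prices along with stocks restores concavity. The setting is the logit model with the multiplicative demand of Song and Xue, modified so that a disappointed customer either chooses again or leaves. The decision variables are the inventory vector and the vector of expected sales. In these variables, revenue equals the usual logit expression minus a stock-out term. That term depends on the decisions only through the convex quantities

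$$\sum_j(\eta s_j-y_j)^+,\qquad \eta>1,$$

where $s_j$ and $y_j$ are the expected sales and the stock of product $j$. One formula thus covers every stock-out sequence.

Section 3 presents the model and derives this representation. Section 4 proves the main result: under a condition on the market-size density, expected revenue is strictly concave in the new variables, for any number of products and at any total market share. It then describes and computes the optimal one-period decisions, allowing initial inventories.

Section 5 treats several periods. We obtain the optimal policy for stationary or growing markets that start without excess stock, and a loss bound otherwise. Section 6 bounds the loss from applying our solution to discrete customers. Section 7 concludes. The proofs are in the Appendix.

## 2 Related Literature

Logit profit is not concave in prices (Hanson and Martin 1996) but is concave in market shares (Song and Xue 2007, Dong et al. 2009). Li and Huh (2011) extend this to the nested logit model. In these papers no product disappears from the choice set while prices stay fixed. Aydin and Porteus (2008) allow lost sales in a one-period model and show that the first-order conditions have a unique solution, but their customers do not substitute after a stock-out. For the single-product problem, see Petruzzi and Dada (1999) and Kocabıyıkoğlu and Popescu (2011).

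Work on stock-out substitution mostly takes prices as given. Mahajan and van Ryzin (2001) show that profit need not be quasiconcave in inventories. Honhon et al. (2010) use a continuous customer flow of random size, as we do. They allow general preferences and give an exact algorithm whose worst-case running time is exponential in $J$. For discrete customers, approximation algorithms are given by Aouad et al. (2018), Sun et al. (2024), Sun and Udwani (2026) and Feldman et al. (2026). Our results do not solve these fixed-price problems.

Fewer papers combine pricing with stock-out substitution. Karakul and Chan (2008) study two products, and Transchel (2017) studies vertically differentiated ones. Hopp and Xu (2008) replace the substitution process by a static approximation. Gallego et al. (2020) study logit pricing with nested consideration sets. These resemble the shrinking assortment here, but their probabilities are exogenous. We know of no earlier exact convex formulation of joint pricing and stocking under logit stock-out substitution.

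Several ingredients come from earlier work. Our choice rule is a special case of the general attraction model of Gallego et al. (2015). Feng and Shanthikumar (2018) obtain concavity in inventory models by treating the mean of a random quantity as the decision. Inverting a choice map by convex duality is standard (see Hofbauer and Sandholm 2002). The passage from one period to many follows Veinott (1965). The new elements are the representation in Proposition 1 and the concavity that it yields.

## 3 Demand Model and Preliminaries

The products are $\mathcal J=\{1,\dots,J\}$, and option $0$ means not buying. For a vector $s$ and $A\subseteq\mathcal J$, write $s(A)=\sum_{j\in A}s_j$. Vector inequalities are componentwise.

### 3.1 Logit Demand with Stock-Out Substitution

At the start of a period the retailer chooses stocks $y>0$ and prices $p\in\mathbb R^J$. Money is measured so that the common price sensitivity is one. The market shares are

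$$q_j=\frac{e^{\Theta_j-p_j}}{1+\sum_l e^{\Theta_l-p_l}},\qquad q_0=1-q(\mathcal J),\qquad\text{so that}\quad p_j=\Theta_j+\ln\frac{q_0}{q_j}. \tag{1}$$

Decisions with $y_j=0$ or $p_j=\infty$ are limits of these decisions, so they cannot raise the optimal profit.

Each customer draws an option with probabilities $q_0,\dots,q_J$. She leaves if she draws $0$ and buys if she draws a product in stock. Otherwise the draw *fails*. She then draws again with probability $\delta\in(0,1]$ and leaves with probability $1-\delta$. When the products in $A$ are sold out, she buys $j\notin A$ with probability $q_j/(1-\delta q(A))$. For $\delta=1$ this is logit choice among the remaining products. As $\delta\to0$ it approaches pure lost sales.

Customers form a continuous flow of random total volume $\Lambda$. Of the first $\tau$ draws, $q_j\tau$ fall on product $j$, and $(q_j\tau-y_j)^+$ of these fail. The volume of customers needed to generate $\tau$ draws is therefore

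$$\lambda(\tau)=\tau-\delta\sum_j(q_j\tau-y_j)^+. \tag{2}$$

This function increases strictly from $0$ to $\infty$. The total number of draws is $\Gamma=\lambda^{-1}(\Lambda)$. Product $j$ sells out if and when the customer volume reaches its *sell-out point* $\lambda_j=\lambda(y_j/q_j)$. Its sales are $d_j=\min\{y_j,q_j\Gamma\}$. Define

$$s_j=\mathbb E d_j,\qquad n=\mathbb E\sum_j(q_j\Gamma-y_j)^+,\qquad s_0=q_0\mathbb E\Gamma. \tag{3}$$

These are the expected sales, the expected number of failed draws, and the expected number of customers who draw option $0$. Counting draws gives

$$\mathbb E\Gamma=\mu+\delta n,\qquad s_0=\mu-s(\mathcal J)-(1-\delta)n, \tag{4}$$

where $\mu=\mathbb E\Lambda$. Expected revenue is $R=p\cdot s$.

### 3.2 The Market Size

Throughout, $\mu<\infty$ and $\Lambda$ has a density $f$ that is positive and continuously differentiable on $(0,\infty)$. Let

$$\bar F(z)=\Pr(\Lambda>z),\qquad \phi(z)=\mathbb E\min\{z,\Lambda\},\qquad M(z)=\int_0^z tf(t)\,dt=\phi(z)-z\bar F(z).$$

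**Assumption 1** *For every $z>0$,*

$$\frac{M(z)\bar F(z)}{\phi(z)}+\frac{M(z)\,[f'(z)]^+}{3f(z)}\le zf(z). \tag{5}$$

**Lemma 1** *Assumption 1 holds if either $\Lambda$ or $\ln\Lambda$ has a log-concave density.*

The lemma covers all gamma, Weibull and lognormal distributions, and normal distributions truncated at zero. No condition on $\Lambda$ can rescue the market-share transformation, as the next example shows.

**Example 1** Let $J=2$, fix the prices, and let $y_2\to\infty$. Put $\rho=q_2/(1-\delta q_1)$. Then (2) gives $d_2=\rho(\Lambda-\delta d_1)$, so revenue tends to

$$p_2\rho\mu+(p_1-\delta\rho p_2)\,q_1\phi(y_1/q_1).$$

This is strictly convex in $y_1$ when $p_1<\delta\rho p_2$. Hence revenue is concave neither in $(p,y)$ nor in $(q,y)$.

### 3.3 Variable Transformation: The Expected-Sales Vector

We replace $p$ by $s$. Consider the open convex set

$$\mathcal D^0=\{(s,y)>0:\ \delta s(A)<\phi(\delta y(A))\text{ for every nonempty }A\subseteq\mathcal J\}. \tag{6}$$

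On $\mathcal D^0$, each *cover ratio* $\eta_j=y_j/s_j$ exceeds one.

For $\eta>1$, the function $z\mapsto\eta\phi(z)-z$ is the profit of a newsvendor with price $\eta$ and unit cost. It is strictly concave and tends to $-\infty$. It attains its maximum $B(\eta)>0$ at the point $z_\eta$ where $\eta\bar F(z_\eta)=1$. For $u<B(\eta)$, let $Z=Z(\eta,u)$ be the solution of $\eta\phi(Z)-Z=u$ that lies to the right of $z_\eta$. Define

$$\Delta=1-\eta\bar F(Z)>0,\qquad g(\eta,u)=\frac{\bar F(Z)}{\Delta},\qquad k(\eta,u)=\phi(Z)\,g(\eta,u). \tag{7}$$

These functions depend only on the distribution of $\Lambda$. The decisions enter through

$$U(\eta)=\delta\sum_j(\eta s_j-y_j)^+. \tag{8}$$

Applying (6) to $A=\{j:\eta s_j>y_j\}$ shows that $0\le U(\eta)<B(\eta)$ on $\mathcal D^0$. Let

$$n(s,y)=\frac{\mu}{\delta}\left(\exp\left\{\int_1^\infty[g(\eta,U(\eta))-g(\eta,0)]\,d\eta\right\}-1\right), \tag{9}$$

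$$P(s,y)=\frac1\delta\int_1^\infty[k(\eta,U(\eta))-k(\eta,0)]\,d\eta. \tag{10}$$

Define $s_0(s,y)$ from $n(s,y)$ by (4), and let $\mathcal D=\{(s,y)\in\mathcal D^0:s_0(s,y)>0\}$. The following result does not need Assumption 1.

**Proposition 1** *The integrals in (9) and (10) converge on $\mathcal D^0$. The map $(p,y)\mapsto(s,y)$ is a bijection from $\mathbb R^J\times(0,\infty)^J$ onto $\mathcal D$. Under this map, $n(s,y)$ and $s_0(s,y)$ agree with (3), and*

$$p_j=\Theta_j+\ln\frac{s_0}{s_j}-\int_{\eta_j}^\infty g(\eta,U(\eta))\,d\eta, \tag{11}$$

$$R(s,y)=\sum_j s_j\Big(\Theta_j+\ln\frac{s_0(s,y)}{s_j}\Big)-P(s,y). \tag{12}$$

*The sell-out points are $\lambda_j=Z(\eta_j,U(\eta_j))$, and $\lambda_j<\lambda_l$ if and only if $\eta_j<\eta_l$.*

For $\delta=1$ we have $s_0=\mu-s(\mathcal J)$ and $\mathcal D=\mathcal D^0$. The sum in (12) is then exactly the revenue function of Song and Xue at market shares $s/\mu$. The term $P$ is the revenue given up, through lower prices, to achieve the same sales with limited stock.

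## 4 Joint Inventory and Pricing Decisions

### 4.1 Concavity

Subscripts on $g$ and $k$ denote partial derivatives.

**Lemma 2** *Suppose Assumption 1 holds, and let $\eta>1$. On $0\le u<B(\eta)$, the functions $k$ and $g$ are convex in $u$, their derivatives $k_u$ and $g_u$ are positive, and $\eta k_u\ge g$.*

Our main result follows.

**Theorem 1** *Suppose Assumption 1 holds. For every $J$, $\Theta$ and $\delta\in(0,1]$:*

*(a) $n$ and $P$ are nonnegative and jointly convex on $\mathcal D^0$, and nonincreasing in $y$.*

*(b) $\mathcal D$ is open and convex. If $(s,y)\in\mathcal D$ and $y'\ge y$, then $(s,y')\in\mathcal D$.*

*(c) $R$ is strictly jointly concave on $\mathcal D$, and nondecreasing in $y$.*

Some condition on $f$ is needed even for one product. When $J=1$,

$$R=s\,[\Theta_1-\ln s+\ln(\phi(z)-s)],\qquad\text{where } z/\phi(z)=y/s.$$

Concavity in $y$ for all small $s$ forces $\ln\phi(Z(\eta,0))$ to be concave in $\eta$. Its derivative is $\bar F\phi/M$, which is nonincreasing exactly when $\phi^2f\ge M\bar F^2$. A density with a sufficiently deep valley violates this.

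### 4.2 Optimal Decisions and Algorithm

A unit of product $j$ costs $c_j$, and an unsold unit is worth $\sigma_j<c_j$. Each failed draw costs $b\ge0$. We call $o_j=c_j-\sigma_j$ the *overage cost* and $p_j-\sigma_j$ the *margin*. Apart from the value of the initial stock, expected profit is

$$G(s,y)=R(s,y)-\sigma\cdot s-o\cdot y-b\,n(s,y). \tag{13}$$

The stock vector must lie in a closed convex set $\mathcal Y\subseteq[0,\infty)^J$ that contains a positive vector. This allows shelf-space limits, budgets and initial inventories.

**Theorem 2** *Suppose Assumption 1 holds.*

*(a) There is a unique optimal decision $(p^*,y^*)$. It stocks every product, at a finite price. Every local maximum in $(p,y)$ is this decision. The price-optimized profit is strictly concave in $y>0$.*

*(b) At the optimum, $\lambda_j\le\lambda_l$ implies*

$$p_j^*-\sigma_j\ \ge\ p_l^*-\sigma_l\ \ge\ 1+s(\mathcal J)/s_0 .$$

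*(c) Let $\mathcal Y=\{y:y\ge x\}$ for an initial inventory $x\ge0$, and let $\mathcal J^+=\{j:y_j^*=x_j\}$. Then $(p^*,y^*)$ is also the optimum when the only constraints are $y_j=x_j$ for $j\in\mathcal J^+$. For $j,l\notin\mathcal J^+$, we have $\lambda_j<\lambda_l$ if and only if $o_j>o_l$.*

Part (c) carries the not-to-order list of Song and Xue over to the one-period problem with stock-out substitution. Given the list $\mathcal J^+$, prices and order-up-to levels depend only on the stocks of the listed products. The stock-out sequence of the replenished products can be read from their costs. It does not depend on $\Theta$, $\delta$ or the distribution of $\Lambda$.

Part (b) extends the equal-margin rule of logit pricing. It also shows that optimal prices avoid the situation in Example 1, where a stock-out sends customers to a more profitable product. Replenished products with equal overage costs have equal margins and sell out together. This contrasts with the homogeneous-good model of Dana (1999), in which the seller posts several prices and the cheap units sell out first.

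Although (6) has exponentially many constraints, the transformation is easy to invert.

**Algorithm 1** *(Price Recovery)* The input is $(s,y)>0$.

**Step 1.** Number the products so that $\eta_1\le\dots\le\eta_J$. Let $S_j=\sum_{l\le j}s_l$ and $Y_j=\sum_{l\le j}y_l$. If $\delta S_j\ge\phi(\delta Y_j)$ for some $j\ge 1$, report that $(s,y)\notin\mathcal D^0$ and stop.

**Step 2.** For $j=1,\dots,J$, compute

$$\lambda_j=Z\big(\eta_j,\ \delta(\eta_jS_j-Y_j)\big),\qquad q_j=\frac{y_j\big(1-\delta\sum_{l<j}q_l\big)}{\lambda_j-\delta Y_{j-1}}.$$

**Step 3.** If $q(\mathcal J)\ge1$, report that $(s,y)\notin\mathcal D$. Otherwise return the prices (1).

To state the cost of optimization, put

$$\theta_j=\Theta_j-\sigma_j,\qquad V=\mu\Big(\sum_je^{\theta_j}+\max_j|\theta_j|+b+2\sum_jo_j\Big).$$

**Proposition 2** *(a) Algorithm 1 is correct.*

*(b) Suppose Assumption 1 holds, $\mathcal Y=\{y:y\ge x\}$ and $0<\varepsilon\le V$. In exact arithmetic, the ellipsoid method finds a decision within $\varepsilon$ of the optimal profit in*

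$$O\Big(J^2\ln\frac{2JV^2}{\varepsilon\,\phi(\mu)\min_jo_j}\Big)$$

*iterations. Each iteration uses one run of Algorithm 1 and $O(J)$ one-dimensional integrals, with scalar roots and integrals taken as exact.*

## 5 Multi-Period Analysis

Consider periods $t=1,\dots,T$ with discount factor $\beta\in(0,1]$. The market sizes $\Lambda_t$ are independent, and each satisfies Assumption 1. All parameters may vary with $t$.

In period $t$ the retailer observes inventory $x_t\ge0$, raises it immediately to $y_t\ge x_t$ at unit costs $c_t$, and sets prices. The leftover $x_{t+1}=y_t-d_t$ incurs unit holding costs $h_t$. The final inventory is worth $c_{T+1}\cdot x_{T+1}$.

Put $\sigma_t=\beta c_{t+1}-h_t$ and assume $o_t=c_t-\sigma_t>0$. Collecting terms, the expected discounted profit of any policy is

$$c_1\cdot x_1+\mathbb E\sum_{t=1}^T\beta^{t-1}G_t(s_t,y_t). \tag{14}$$

Here $G_t$ is (13) with the data of period $t$, and $s_t$ is the vector of expected sales given the history.

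Let $(s_t^*,y_t^*)$ maximize $G_t$ without constraints on $y$. The *target policy* orders up to $y_t=\max\{x_t,y_t^*\}$. It then uses Algorithm 1 to set the prices that give expected sales $s_t^*$. Such prices exist by Theorem 1(b).

**Theorem 3** *(a) The profit of the target policy is within*

$$\sum_{t=1}^T\beta^{t-1}\,o_t\cdot\mathbb E(x_t-y_t^*)^+$$

*of the optimum, where $x_t$ is the inventory under that policy.*

*(b) If $x_1\le y_1^*\le\dots\le y_T^*$, the target policy is optimal. The targets are nondecreasing if the $\Lambda_t$ are distributed as nondecreasing multiples of one random variable and all other data are constant.*

*(c) If all data are stationary and the initial inventory is $x$, the loss is at most $\sum_jo_j(x_j-y_j^*)^+x_j/s_j^*$, for every $T$ and $\beta$.*

In a stationary system that starts without excess stock, one convex program thus gives the optimal base-stock levels and list prices for the whole horizon.

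## 6 Discrete Customers

Now let the number of customers in a single period be Poisson with random mean $\Lambda$. Each follows the rule of Section 3.1 independently and buys at most one unit. Stocks are integers. For $\delta=1$, this is the logit case of the unit-demand model of Mahajan and van Ryzin (2001), with prices as decisions. Honhon and Seshadri (2013) compare continuous and discrete customers at fixed prices. We need a bound that is uniform in prices.

**Proposition 3** *Suppose Assumption 1 holds, $b=0$, and there are no constraints on stock. Let $\bar m=(\ln\mu+\max_j\theta_j)^+$. In the discrete model, the decision $(p^*,\lfloor y^*\rfloor)$ earns within*

$$\bar m\,\big(8J+16\sqrt{J\mu}\big)+J$$

*of the best decision with $p\ge\sigma$.*

If $\Lambda$ is scaled up with the other data fixed, the optimal value of (13) is positive and proportional to $\mu$. The relative loss is then $O(\mu^{-1/2}\ln\mu)$.

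## 7 Concluding Remarks

Under logit demand with stock-out substitution, expected sales play the role that market shares play under backlogging. Subject to Assumption 1, they turn the one-period pricing and stocking problem into a convex program. The optimality conditions then determine the order of stock-outs and of margins.

The multi-period results are less complete. When targets fall or the initial stock is excessive, we only bound the loss of the target policy, and we do not claim that the dynamic value function is concave. The proof also relies on a common price sensitivity, a common value of $\delta$, unrestricted prices and a single source of uncertainty. How far each of these can be relaxed is open.

## Appendix

### Proof of Lemma 1

A log-concave density has a nondecreasing hazard rate (Bagnoli and Bergstrom 2005). Write $H=f/\bar F$, so that $M(z)=\int_0^ztH(t)\bar F(t)\,dt$.

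Suppose $f$ is log-concave. Since $H$ is nondecreasing and $\bar F$ is decreasing,

$$M(z)\le H(z)\int_0^zt\bar F(t)\,dt\le H(z)\,z\phi(z)/2.$$

So the first term of (5) is at most $zf/2$. If $f'(z)>0$, then $f(t)\le f(z)e^{-(z-t)f'(z)/f(z)}$, which gives $M\le zf^2/f'$. So the second term is at most $zf/3$.

Suppose instead that $\ln\Lambda$ has a log-concave density. Then $zf'(z)/f(z)$ is nonincreasing and $zH(z)$ is nondecreasing. The latter gives $M\le zH\phi$, which is (5) when $f'(z)\le0$.

If $a=zf'(z)/f(z)>0$, then $f(t)\le f(z)(t/z)^a$ for $t\le z$, so $M\le z^2f/(a+2)$. Because $\bar F/\phi\le1/z$, the left side of (5) is at most $zf\,(1+a/3)/(a+2)\le zf$. ∎

### Proof of Proposition 1

Implicit differentiation gives $Z_\eta=\phi(Z)/\Delta$ and $Z_u=-1/\Delta$. Hence

$$\frac{\partial\phi(Z)}{\partial\eta}=k,\qquad\frac{\partial\phi(Z)}{\partial u}=-g. \tag{15}$$

Since $Z>z_\eta\to\infty$, we also have $\phi(Z)\to\mu$ as $\eta\to\infty$, uniformly in $u$.

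Call $q>0$ *admissible* if $\alpha=1-\delta q(\mathcal J)>0$. Equations (2)–(4) hold for every admissible $q$, even if $q_0\le0$. We first show that $(q,y)\mapsto(s,y)$ is a bijection from the admissible pairs onto $\mathcal D^0$.

*Step 1: the image lies in $\mathcal D^0$.* Put $\tau_j=y_j/q_j$. Then

$$\lambda(\tau)=\alpha\tau+\delta\sum_jq_j\min\{\tau,\tau_j\}.$$

In particular $\Lambda=\alpha\Gamma+\delta d(\mathcal J)$, so $\mathbb E\Gamma<\infty$. For nonempty $A$ we get $\delta d(A)\le\min\{\delta y(A),\Lambda\}$. The inequality is strict on the event $0<\Lambda\le\delta y(A)$, which has positive probability. Taking expectations gives (6).

*Step 2: the key identity.* Let $\psi(\tau)=\mathbb E\min\{\tau,\Gamma\}$. Its derivative $\bar F(\lambda(\tau))$ decreases strictly from one, and $\psi(\infty)=\mathbb E\Gamma$. Thus $\eta=\tau/\psi(\tau)$ increases strictly from $1$ to $\infty$. Since $s_j=q_j\psi(\tau_j)$, the point $\tau_j$ corresponds to $\eta_j$. This proves that sell-out points are ordered as cover ratios are.

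Because $\lambda$ is increasing,

$$\phi(\lambda(\tau))=\mathbb E\,\lambda(\min\{\tau,\Gamma\})=\alpha\psi(\tau)+\delta\sum_jq_j\psi(\min\{\tau,\tau_j\}).$$

Multiply by $\eta=\tau/\psi(\tau)$ and subtract $\lambda(\tau)$. The term in $\alpha$ cancels, as do the terms with $\tau_j\ge\tau$. This leaves

$$\eta\phi(\lambda(\tau))-\lambda(\tau)=\delta\sum_{j:\,\eta_j<\eta}(\eta s_j-y_j)=U(\eta).$$

Also $\eta\bar F(\lambda(\tau))=\tau\psi'(\tau)/\psi(\tau)<1$, so $\lambda(\tau)>z_\eta$. Therefore

$$\lambda(\tau)=Z(\eta,U(\eta)),$$

which gives the formula for $\lambda_j$.

It follows that $d\eta/d\tau=\Delta/\psi$ and $d\ln\psi/d\tau=\bar F(Z)/\psi$. Hence $d\ln\psi/d\eta=g(\eta,U(\eta))$. Integrating and using $q_j=s_j/\psi(\tau_j)$, we obtain

$$\ln\frac{q_j\,\mathbb E\Gamma}{s_j}=\int_{\eta_j}^\infty g(\eta,U(\eta))\,d\eta. \tag{16}$$

*Step 3: the integrals (9) and (10).* For $\eta\le\min_j\eta_j$ we have $U(\eta)=0$, $\lambda(\tau)=\tau$ and $\psi(\tau)=\phi(Z(\eta,0))$. By (15), the derivative of $\ln\phi(Z(\eta,0))$ is $g(\eta,0)$. Comparing with $\ln\psi$ and letting $\eta\to\infty$ gives

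$$\ln\frac{\mathbb E\Gamma}{\mu}=\int_1^\infty[g(\eta,U(\eta))-g(\eta,0)]\,d\eta.$$

With (4), this proves (9). It also shows that $(s,y)$ determines $\mathbb E\Gamma$, and then $q$ by (16). So the map is injective.

Both $g(\eta,U(\eta))$ and $g(\eta,0)$ are integrable on $[\min_j\eta_j,\infty)$, and $0<k\le\mu g$. Hence (9) and (10) converge absolutely.

By (15), the function $\phi(Z(\eta,U(\eta)))-\phi(Z(\eta,0))$ has derivative

$$k(\eta,U(\eta))-k(\eta,0)-U'(\eta)\,g(\eta,U(\eta))$$

except at the points $\eta_j$. The function is continuous, vanishes near $\eta=1$, and tends to zero at infinity. Since $U'(\eta)=\delta\sum_{j:\eta_j<\eta}s_j$, integration yields

$$P(s,y)=\sum_js_j\int_{\eta_j}^\infty g(\eta,U(\eta))\,d\eta. \tag{17}$$

*Step 4: the map is onto $\mathcal D^0$.* Fix $(s,y)\in\mathcal D^0$. For $a\in\mathbb R^J$ and $z>0$, let

$$C(a,z)=\max\Big\{\sum_{j=1}^Ja_jw_j-\sum_{j=0}^Jw_j\ln\frac{w_j}{z}\ :\ w\ge0,\ \sum_{j=0}^Jw_j=z,\ w_j\le\delta y_j\ (j\ge1)\Big\}.$$

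The unique maximizer is characterized by $w_j=\min\{\delta y_j,e^{a_j}w_0\}$. Define an admissible $q$ by $\delta q_j=e^{a_j}/(1+\sum_le^{a_l})$. At $z=\Lambda$, the maximizer is then $w_0=\alpha\Gamma$ and $w_j=\delta d_j$. By the envelope theorem and dominated convergence, $\mathbb EC(a,\Lambda)$ is differentiable with gradient $\delta\,\mathbb Ed$.

Let $A_v=\{j:a_j>v\}$. The entropy term is nonnegative. Filling the products with $a_j>0$ in decreasing order of $a_j$ therefore gives $C(a,z)\ge\int_0^\infty\min\{z,\delta y(A_v)\}\,dv$. Consequently

$$\mathbb EC(a,\Lambda)-\delta\,a\cdot s\ \ge\ \int_0^\infty[\phi(\delta y(A_v))-\delta s(A_v)]\,dv+\delta\sum_js_j(-a_j)^+.$$

By (6), the right side tends to infinity with $\|a\|$. So the left side has a minimizer, and there $\mathbb Ed=s$.

*Step 5: prices.* An admissible $q$ comes from a price vector exactly when $q_0>0$, that is, when $s_0=q_0\mathbb E\Gamma>0$. In that case (1) and (16) give (11). Then (17) gives (12). ∎

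### Proof of Lemma 2

Fix $\eta$ and evaluate all functions at $z=Z(\eta,u)$. We use $\partial_u=-\Delta^{-1}\partial_z$, $\partial_z\Delta=\eta f$ and $\Delta+\eta\bar F=1$. Direct differentiation gives

$$\partial_z\frac{\phi\bar F}{\Delta}=-\frac{\phi f-\bar F^2\Delta}{\Delta^2},\qquad\partial_z(\phi f-\bar F^2\Delta)=\phi f'+3f\bar F\Delta.$$

Therefore

$$\Delta^3k_u=\phi f-\bar F^2\Delta,$$

$$\Delta^3(\eta k_u-g)=\eta\phi f-\bar F\Delta,$$

$$\Delta^5k_{uu}=3\eta\phi f^2-3f\bar F\Delta-\phi\Delta f'.$$

Since $u\ge0$, we have $\eta\phi=z+u\ge z$. Hence $\phi\Delta\le\phi-z\bar F=M$. By (5), $\bar F\Delta\le M\bar F/\phi\le zf$.

The first expression is thus at least $f(\phi-z\bar F)=fM>0$, and the second is nonnegative. The third is at least

$$3f\Big(zf-\frac{M\bar F}{\phi}-\frac{M[f']^+}{3f}\Big)\ge0.$$

Finally, differentiating $k=\phi(Z)g$ and using (15) gives $g_u=(k_u+g^2)/\phi(Z)>0$. Each of $k_u$, $g$ and $1/\phi(Z)$ is positive and nondecreasing in $u$. So $g$ is convex. ∎

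### Proof of Theorem 1

For each $\eta$, the quantity $U(\eta)$ is nonnegative, convex in $(s,y)$, and nonincreasing in $y$. By Lemma 2, the integrands in (9) and (10) have the same three properties. Integration and the map $t\mapsto e^t-1$ preserve them. This proves (a).

By (4), $s_0$ is concave on $\mathcal D^0$, hence continuous, and it is nondecreasing in $y$. This proves (b).

The function $s_j\ln(s_0/s_j)$ is jointly concave in $(s_j,s_0)$ and increasing in $s_0$. So every term of (12) is concave in $(s,y)$ and nondecreasing in $y$.

For strictness, suppose the midpoint inequality for $R$ is an equality at two distinct points $(s,y)$ and $(s',y')$. It is then an equality for every term.

Suppose $y_j/s_j\ne y_j'/s_j'$ for some $j$. For $\eta$ strictly between these ratios, $\eta s_j-y_j$ and $\eta s_j'-y_j'$ have opposite signs. So $U(\eta)$ at the midpoint is strictly below the average of its endpoint values. As $k_u>0$, the inequality for $P$ is strict. Hence all cover ratios must agree.

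Equality for $s_j\ln(s_0/s_j)$ requires $s_j/s_0=s_j'/s_0'$. Thus $(s',y',s_0')=\rho\,(s,y,s_0)$ for some $\rho\ne1$, and we may take $\rho>1$. Scaling by $\rho$ cannot decrease $U$, so it cannot decrease $n$. Then (4) gives $s_0'<s_0$, a contradiction. ∎

### Proof of Theorem 2

We will use the bound

$$s_j\le q_j\mathbb E\Gamma=s_0e^{\Theta_j-p_j}\le\mu e^{\Theta_j-p_j}. \tag{18}$$

(a) Let $G^*$ be the supremum, and fix a feasible point $(s^\circ,y^\circ)$. On $\mathcal D$ we have $s_j,s_0\le\mu$ and $s_j\ln(s_0/s_j)\le s_0$. So $G$ is at most a constant minus $o\cdot y$. We can therefore choose a maximizing sequence along which $(s,y,s_0)$ converges to some $(\bar s,\bar y,\bar s_0)$.

Suppose $\bar s_0=0$. Then $\bar s=0$, since otherwise $G\to-\infty$. It follows that $G^*\le-o\cdot\bar y$. Now take $y=(1-\epsilon)\bar y+\epsilon y^\circ$ and $q_j=\epsilon$ for all $j$. Since $\Gamma\ge\Lambda$, we have $s_j\ge\epsilon\phi(y_j^\circ)$. Also $p_j=\ln(1/\epsilon)+O(1)$ and $n=O(\epsilon)$. For small $\epsilon$ the profit exceeds $-o\cdot\bar y$, a contradiction. So $\bar s_0>0$.

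Suppose $\bar s_j=0$ for some $j$. The function $G_1=G-s_j\ln(s_0/s_j)$ is concave and tends to $G^*$ along the sequence. Mix each point of the sequence with $(s^\circ,y^\circ)$, giving the latter weight $\epsilon$. Passing to the limit and using the concavity of $s_0$, we get

$$G^*\ge(1-\epsilon)G^*+\epsilon\,G_1(s^\circ,y^\circ)+\epsilon s_j^\circ\ln\frac{(1-\epsilon)\bar s_0}{\epsilon s_j^\circ}.$$

This fails for small $\epsilon$. Hence $\bar y\ge\bar s>0$.

By (18), prices are bounded above along the sequence. Since $G\le\sum_j(p_j-\sigma_j)s_j$, they are also bounded below. Profit is continuous in $(p,y)$, so a limit point is optimal.

By Theorem 1, $G$ is strictly concave on a convex set, so the optimum is unique. The bijection of Proposition 1 is continuous, hence a homeomorphism by invariance of domain. Local maxima in $(p,y)$ are therefore local maxima of $G$, and so global. Taking $\mathcal Y=\{y\}$ shows that $\max_sG(s,y)$ is attained for every $y>0$. This maximum is then strictly concave in $y$.

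(b) The integrands in (9) and (10) are convex in $(s,y)$. At any given point they are differentiable unless $\eta$ equals some $\eta_j$. The integrals are finite on the open set $\mathcal D^0$, so monotone convergence of difference quotients allows differentiation under the integral sign.

Define, with derivatives evaluated at $(\eta,U(\eta))$,

$$\omega(\eta)=k_u+\Big(b+(1-\delta)\frac{s(\mathcal J)}{s_0}\Big)(\mu+\delta n)\,g_u\ >0.$$

Differentiating (13) and substituting (11) gives

$$\frac{\partial G}{\partial y_j}=\int_{\eta_j}^\infty\omega\,d\eta-o_j,\qquad\frac{\partial G}{\partial s_j}=p_j-\sigma_j-1-\frac{s(\mathcal J)}{s_0}-\int_{\eta_j}^\infty(\eta\omega-g)\,d\eta. \tag{19}$$

As $\mathcal D$ is open, $\partial G/\partial s_j=0$ at the optimum. By Lemma 2, $\eta\omega-g\ge0$. So the margin is at least $1+s(\mathcal J)/s_0$ and is a nonincreasing function of $\eta_j$. Proposition 1 converts this into the statement about $\lambda_j$.

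(c) For $j\notin\mathcal J^+$ we have $\partial G/\partial y_j=0$. Together with $\partial G/\partial s=0$ and concavity, this gives optimality under the equality constraints. It also gives $o_j=\int_{\eta_j}^\infty\omega\,d\eta$, which is strictly decreasing in $\eta_j$. ∎

### Proof of Proposition 2

(a) Let $L$ be the piecewise linear function through $(0,0)$ and the points $(Y_j,S_j)$. Its slopes $1/\eta_j$ are nonincreasing, so the fractional knapsack bound gives $s(A)\le L(y(A))$ for every $A$. If the concave function $z\mapsto\phi(\delta z)/\delta$ exceeds $L$ at $Y_1,\dots,Y_J$, it does so on all of $(0,Y_J]$. Hence Step 1 tests (6).

The formula for $\lambda_j$ is from Proposition 1. By (2),

$$\lambda_j=\frac{y_j}{q_j}\Big(1-\delta\sum_{l<j}q_l\Big)+\delta Y_{j-1},$$

which gives the recursion for $q_j$. Step 3 of the algorithm is Step 5 of the proof of Proposition 1.

(b) By (18), $(p_j-\sigma_j)s_j\le\mu e^{\theta_j}$. Thus

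$$G+o\cdot x\le\mu\sum_je^{\theta_j}-o\cdot(y-x).$$

Consider the box

$$\mathcal B=\{(s,y):\ 0<s_j\le\phi(\mu)/(2J),\ \ \mu\le y_j-x_j\le2\mu\ \text{ for all }j\}.$$

It lies in $\mathcal D^0$ because $\phi(\delta\mu)\ge\delta\phi(\mu)$. On $\mathcal B$ we have $s_j\ge\min\{1,q_j\}\phi(\mu)$, so $q_j\le1/(2J)$. Hence $\mathcal B\subseteq\mathcal D$, and on $\mathcal B$ we have $p\ge\Theta$ and $n\le\mu$.

These bounds show that $G\ge G^*-V$ on $\mathcal B$. They also show that $\mathcal B$ and the optimum lie in the outer box $0\le s_j\le\mu$, $0\le y_j-x_j\le V/o_j$. Shrink $\mathcal B$ toward the optimum by the factor $\varepsilon/V$. By concavity, every point of the resulting box $\mathcal B'$ is $\varepsilon$-optimal.

Start from the smallest ellipsoid containing the outer box. At an infeasible center, cut with the gradient of a violated constraint: a box constraint, a constraint from Step 1, or $s_0>0$. At a feasible center, cut with the gradient (19). Each cut multiplies the volume by at most $e^{-1/(4J+2)}$ (Grötschel et al. 1988).

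After the stated number of iterations, the volume is below that of $\mathcal B'$. Some point of $\mathcal B'$ has then been removed, necessarily by a cut at a feasible center. That center earns at least as much as the removed point. ∎

### Proof of Theorem 3

(a) By (14), no policy earns more than $c_1\cdot x_1+\sum_t\beta^{t-1}G_t(s_t^*,y_t^*)$. By Theorem 1, $G_t(s,y)+o_t\cdot y$ is nondecreasing in $y$. Under the target policy, therefore,

$$G_t(s_t^*,y_t)\ge G_t(s_t^*,y_t^*)-o_t\cdot(x_t-y_t^*)^+.$$

Discounting and summing proves (a).

(b) By induction, $x_{t+1}\le y_t=y_t^*\le y_{t+1}^*$, so the bound in (a) is zero. At fixed prices, multiplying $\Lambda$ and $y$ by a constant multiplies profit by that constant. Hence $y_t^*$ is proportional to the scale of $\Lambda_t$.

(c) Let $N_j$ be the number of periods that product $j$ starts above $y_j^*$. These are the first $N_j$ periods, and the product is not ordered in them. Its total sales over these periods are thus at most $x_j$. In each of them its conditional expected sales are $s_j^*$. Hence $s_j^*\,\mathbb EN_j\le x_j$. The excess never exceeds $(x_j-y_j^*)^+$, so (a) gives the bound. ∎

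### Proof of Proposition 3

Fix $p\ge\sigma$ and $y\ge0$. We compare the continuous model at stocks $y$ with the discrete model at stocks $\lfloor y\rfloor$.

Let $N$ be the number of discrete customers. Generate their draws at the epochs of a unit-rate Poisson process that is independent of $(\Lambda,N)$. Let the vector $X(\tau)$ count, up to time $\tau$, the sales of each product, the draws of option $0$, and the departures after a failed draw. The discrete outcome is $X(\Gamma')$, where $\Gamma'$ is the first time at which the coordinates sum to $N$. Let $\xi$ be the corresponding vector in the continuous model. Its coordinates sum to $\Lambda$.

Condition on $\Lambda$. A Poisson variable with mean $v$ has mean absolute deviation at most $\sqrt v$. Apply this to the draws of product $j$ up to time $\min\{\Gamma,y_j/q_j\}$. Allowing one unit for rounding, we get $\mathbb E|X_j(\Gamma)-\xi_j|\le1+\sqrt{\xi_j}$. By Cauchy–Schwarz, the sales and option $0$ together contribute at most $J+\sqrt{(J+1)\Lambda}$ to $\mathbb E\|X(\Gamma)-\xi\|_1$.

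The number of failed draws has mean absolute deviation at most $J+\sqrt{J\Gamma}$ from its continuous value. Each failed draw ends in a departure with probability $1-\delta$, and $(1-\delta)\Gamma\le\Lambda$. Including the noise of this thinning, departures contribute at most $J+\sqrt{J\Lambda}+\sqrt\Lambda$. Removing the conditioning gives

$$\mathbb E\|X(\Gamma)-\xi\|_1\le2J+3.5\sqrt{J\mu}.$$

All coordinates of $X$ are nondecreasing, so

$$\|X(\Gamma')-X(\Gamma)\|_1=\big|N-\|X(\Gamma)\|_1\big|\le|N-\Lambda|+\|X(\Gamma)-\xi\|_1.$$

Since $\mathbb E|N-\Lambda|\le\sqrt\mu$, the two expected sales vectors differ by at most $4J+8\sqrt{J\mu}$ in the $\ell_1$ norm.

Split each margin $m_j=p_j-\sigma_j$ into $\min\{m_j,\bar m\}$ and $(m_j-\bar m)^+$. A customer buys $j$ with probability at most $q_j/q_0$. So in both models expected sales of $j$ are at most $\mu e^{\theta_j-m_j}\le e^{\bar m-m_j}$. The second part of the margin therefore earns between $0$ and $1/e$ per product. The expected total margins in the two models differ by at most

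$$E_0=\bar m\,(4J+8\sqrt{J\mu})+J/e.$$

Hence no discrete decision with $p\ge\sigma$ earns more than $G^*+E_0$. By Theorem 2(b), $p^*\ge\sigma$, and rounding $y^*$ down does not raise the overage cost. So $(p^*,\lfloor y^*\rfloor)$ earns at least $G^*-E_0$. The gap is at most $2E_0$, which is within the stated bound. ∎
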